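# When Representations Fail to Merge: Many Point Interactions Between Nearby Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

An effective theory of van Rossem and Saxe predicts that, at small initial weights, two nearby datapoints end training at a squared representational distance proportional to the product of their input and output distances. Points with equal labels should therefore merge. We show that this law does not extend to three points, even up to a constant factor.

We keep the higher Taylor terms of the theory and find the endpoint of gradient flow as the inputs shrink to a cluster of size $\delta$. For $N$ points on a line with generic fixed labels, the data are fit exactly, yet the representation is asymptotically a magnified copy of the inputs. Its diameter is of order $\delta^{1/N}$, with an explicit constant, and the two point law is the case $N=2$. We also determine the learned metric in higher dimensions, for whitened interpolation sets, a decoder of minimal degree, and labels satisfying an explicit condition.

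The failure to merge occurs in ordinary networks too. On a four point dataset with sufficiently small inputs, a tanh network of any depth, started from arbitrarily small Gaussian weights, reaches zero loss while every hidden layer keeps the geometry of the inputs. This holds with probability tending to one as the width grows.

## 1 Introduction

A theory of representation learning is most useful when it does not depend on the architecture. Van Rossem and Saxe (2024) proposed one such theory. They split a network into a smooth encoder and a smooth decoder, linearized both around two nearby datapoints, and applied gradient flow to the linear coefficients. Writing $dx,dy,dh$ for the differences in input, label and representation, they obtained the final distance

$$\|dh\|^2=\tfrac12A_{\rm high}+\sqrt{\tfrac14A_{\rm high}^2+A_{\rm low}^2},\qquad A_{\rm low}=\sqrt{\tau_y/\tau_h}\,\|dx\|\,\|dy\|.\tag{1}$$

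Here $1/\tau_h$ and $1/\tau_y$ are effective learning rates, and $A_{\rm high}\le\|dh(0)\|^2$. Whatever the rates, a pair with equal labels never ends farther apart than it started, and it merges as the initial weights vanish.

They applied (1) pair by pair to larger datasets, and named the extension beyond two points as a significant limitation. They noted that (1) can violate the triangle inequality, and they attributed an observed failure to merge to the low expressivity of a shallow network. This leaves open whether (1) holds approximately, or at least predicts merging, when the model is smooth and expressive and the representations stay close. We show that it does neither. Our contributions are the following.

- In Section 2, we extend the effective theory to higher Taylor orders, so that either the encoder or the decoder could carry out a nonlinear computation.
- In Section 3, we find its endpoint for small clusters. For $N$ collinear points with generic labels, distances scale as $\delta^{1/N}$ and are proportional to input distances. Under further assumptions on the data and the decoder degree, we give the law in every input dimension.
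- In Section 4, we construct a four point dataset with small inputs on which wide tanh networks of any depth, with high probability, reach zero loss and merge nothing in any hidden layer.

### 1.1 Related Work

**Merging and collapse.** Van Rossem and Saxe (2025) adapt the two point theory to state mergers in recurrent networks. Alleman et al. (2024) find experimentally that tanh networks tend to adopt the geometry of the labels. Yang et al. (2026) solve for the balance between input and label geometry in linear networks, and extend the analysis to infinitely wide nonlinear ones. Min et al. (2025) prove collapse for shallow ReLU networks on orthogonally separable data. We prove the opposite outcome, at finite width and any depth, on a target that no linear network can fit.

**Polynomial decoders.** With a linear encoder, our model is essentially the deep polynomial regression of Turnbull et al. (2026), who reduce its dynamics to scalar equations in many cases. Li and Ruan (2025) study gradient flow for a kernel with a trainable linear input map. Our encoder is nonlinear, and the main task is to prove that training leaves this freedom unused. The separation of polynomial degrees on small clusters is familiar from the flat limit of fixed kernels (Barthelmé and Usevich, 2021). Berthier et al. (2023) study a related separation of time scales in two layer networks.

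**Small initial weights.** Kumar and Haupt (2024) and Rawal and DeWeese (2026) analyze how deep networks leave the origin. Our result requires following the flow through a second plateau and on to zero loss.

**Techniques.** We borrow conservation laws from Saxe et al. (2014) and Du et al. (2018), and sum and difference variables from Ye and Du (2021). The growth estimates in Appendix B adapt the normalized margin argument of Lyu and Li (2020). Uniqueness of the learned metric uses the convexity argument of Kempf and Ness (1979).

## 2 The Model

### 2.1 A Cluster of Datapoints

Take inputs $x_i=\delta\xi_i\in\mathbb R^d$ and labels $y_i\in\mathbb R^q$ for $i=1,\dots,N$. The $\xi_i$ and $y_i$ are fixed as $\delta\to0$, and $\langle\cdot\rangle$ denotes the average over the dataset. We assume $\langle\xi\rangle=0$ and $\langle\xi\xi^\top\rangle=I$.

We also assume that, for some $k\ge1$, every labelling of the $\xi_i$ has exactly one interpolating polynomial of degree at most $k$. This holds for $N=\binom{d+k}{k}$ points in general position. On a line, any $N=k+1$ distinct points satisfy these assumptions after centering and scaling.

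### 2.2 Many Point Interaction

The encoder and decoder are

$$h_i=\delta A\xi_i+\delta^2B\phi_i\in\mathbb R^m,\qquad g(h)=\sum_{j=1}^M C_j[h,\dots,h],$$

where $m\ge d$, $M\ge k$, and each $C_j$ is a symmetric $j$-linear map into $\mathbb R^q$.

The $\phi_i$ are vectors of fixed dimension that stay bounded as $\delta\to0$. Centering $(\xi_i^{\otimes2},\delta\xi_i^{\otimes3},\dots)$ gives a Taylor expansion of the encoder to any finite order, and weighting its blocks gives each order its own learning rate. From order $k$ on, the encoder can place the representations in any configuration up to translation.

As in the two point theory, the mean output is a separate parameter that decouples. We therefore center the labels and set

$$f_i=g(h_i)-\langle g(h)\rangle,\qquad \mathcal L=\tfrac12\langle\|f-y\|^2\rangle.$$

The parameters $\theta=(A,B,C_1,\dots,C_M)$ follow gradient flow in the Frobenius inner product:

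$$\tau_h\dot A=-\nabla_A\mathcal L,\qquad \tau_h\dot B=-\nabla_B\mathcal L,\qquad \tau_j\dot C_j=-\nabla_{C_j}\mathcal L.\tag{2}$$

The original theory is the case $N=2$, $M=1$, $\phi_i=0$, with $\tau_1=\tau_y$.

## 3 Final Representational Structure

### 3.1 The Many Point Law

Let $E_s$ be the least loss of a polynomial in $\xi$ of degree at most $s$. Let $E_s^-$ be the least loss of a polynomial $p$ of degree at most $k$ with $\partial_\omega^sp\equiv0$ for some direction $\omega$. Our condition on the labels is

$$E_s<E_s^-\qquad\text{for }s=1,\dots,k.\tag{H}$$

On a line, $E_s^-=E_{s-1}$. Then (H) says that each additional degree improves the fit, which holds for almost all labels.

In general (H) is an open condition that requires $q\ge d$. For example, it holds for the labels $(e^{b\xi_{i1}},\dots,e^{b\xi_{id}})$ with $b>0$ small and fixed. For these, $E_s=O(b^{2s+2})$, while $E_s^-$ is at least of order $b^{2s}$.

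Let $T$ be the symmetric tensor giving the degree $k$ part of the polynomial that interpolates $(\xi_i,y_i)$. Write $T\circ P=T[P\,\cdot,\dots,P\,\cdot]$.

**Theorem 1.** *In the setting of Section 2, assume (H), and assume that $d=1$ or $M=k$. For almost every initial value $\theta_0$ and all sufficiently small $\delta$, the flow (2) converges to a point of zero loss. As $\delta\to0$, the final representations satisfy*

$$\|h_i-h_{i'}\|^2=(1+o(1))\,\delta^{2/(k+1)}\,(\xi_i-\xi_{i'})^\top S\,(\xi_i-\xi_{i'}),$$

*where $S$ is the unique positive definite minimizer of*

$$J(S)=\tau_h\operatorname{tr}S+\tau_k\|T\circ S^{-1/2}\|^2.$$

*If $d=1$, this holds uniformly over the initial values $\epsilon\theta_0$ with $0<\epsilon\le1$.*

The proof is in Appendix A. To leading order, the endpoint depends on the learning rates only through $\tau_k/\tau_h$, and on the labels only through $T$.

### 3.2 Points on a Line

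For $d=1$ the minimizer satisfies $S^{k+1}=k\tau_k\|T\|^2/\tau_h$. In terms of the divided difference $y[x_1,\dots,x_N]$, Theorem 1 reads

$$\boxed{\ \|h_i-h_{i'}\|\sim\left(\sqrt{\frac{(N-1)\tau_{N-1}}{\tau_h}}\ \big\|y[x_1,\dots,x_N]\big\|\right)^{1/N}|x_i-x_{i'}|\ }\tag{3}$$

For $N=2$ this is $\|dh\|^2\sim A_{\rm low}$. For larger $N$, the labels of a pair have no special effect on its distance.

Consider inputs $0,\delta,3\delta$ with labels $0,1,0$, which satisfy (H). Equation (1) predicts that the outer points merge, at distance of order $\delta^{1/2}$ from the middle point. The encoder can realize such a configuration. Training instead gives

$$\|h_i-h_{i'}\|\sim\Big(\frac{\tau_2}{2\tau_h}\Big)^{1/6}\delta^{-2/3}|x_i-x_{i'}|.$$

The pair with equal labels ends up the *farthest* apart, at a distance of order $\delta^{1/3}$.

Solving the interaction for a fixed larger number of points does not repair this. If $M\ge N$ and both datasets satisfy (H), adding one point to a cluster of $N$ multiplies every distance by a factor of order $\delta^{-1/(N(N+1))}$, which diverges.

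### 3.3 Intuition

Curvature of order one through the encoder requires $\delta^2\|C_1\|\|B\|\approx1$, and hence weights of size $\delta^{-1}$. A degree $k$ fit through the decoder requires $\|C_k\|(\delta\|A\|)^k\approx1$, and hence weights of size only $\delta^{-k/(k+1)}$. It is therefore cheaper to magnify the cluster and bend the decoder around it. The proof shows that training finishes along this route before the nonlinear part of the encoder has time to matter.

## 4 Depth

To show that this behavior is not an artifact of the effective theory, we now train an ordinary network. It has $L\ge2$ weight matrices, hidden width $m\ge2$, and scalar input and output:

$$h_0=x,\qquad h_\ell=\tanh(W_\ell h_{\ell-1}+b_\ell)\quad(1\le\ell<L),\qquad f=W_Lh_{L-1}+b_L.$$

The biases start at zero. The weights start at $\epsilon\Theta_0$, where $\Theta_0$ has independent centered Gaussian entries of variance $2/(\text{fan in}+\text{fan out})$. This is the initialization scheme used by van Rossem and Saxe, with gain $\epsilon$. All weights and biases follow gradient flow on the mean squared error for the dataset

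$$(-2\delta,-1),\quad(-\delta,-1),\quad(\delta,1),\quad(2\delta,1).$$

**Theorem 2.** *Fix $L\ge2$ and put $D=3L-2$. There is an event for $\Theta_0$, whose probability is positive for every $m\ge2$ and tends to one as $m\to\infty$, on which the following holds. For all $\delta\le\delta_0(\Theta_0)$ and all $0<\epsilon\le1$, gradient flow converges to a point of zero loss. At that point, for every hidden layer $\ell$ and all training inputs $x,x'$,*

$$\|h_\ell(x)-h_\ell(x')\|=\big(1+O(\delta^{2/D})\big)\,c_\ell\,|x-x'|,\qquad c_\ell\asymp\delta^{-3\ell/D}.$$

*All hidden activations on the data are $O(\delta^{1/D})$ throughout training. The implied constants depend on $\Theta_0$, but not on $\delta$ or $\epsilon$.*

The proof is in Appendix B.

The network is smooth and can be as large as desired, and its representations stay close. Training is far from lazy, since every weight matrix grows by a diverging factor. Nevertheless, the pair $\delta,2\delta$ has equal labels and ends half as far apart as the pair $-\delta,\delta$, even in the last hidden layer. At the middle layer $\ell=L/2$, its distance is of order $\delta^{1/2-1/D}$ however small $\epsilon$ is. No choice of effective learning rates in (1) reproduces this.

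## 5 Conclusion

The two point law is the first member of a family whose exponent depends on the number of interacting points. In the later members, the representation is asymptotically a linear image of the inputs. Smoothness, expressivity and small initial weights thus do not by themselves make representations merge.

The results are asymptotic, and we give no explicit threshold for $\delta$. They do not cover ReLU networks, or decoders of degree above $k$ when $d\ge2$. Condition (H) also excludes labels with no linear component, such as XOR, so there is no conflict with the merging observed on that task.

## A Details on the Many Point Interaction

Throughout, $\delta$ is small and $\lesssim$ hides constants independent of $\delta$. We weight the norm of $\theta$ by the time constants, so that $\dot{\mathcal L}=-\|\dot\theta\|^2$. This identity also gives existence for all time.

### A.1 A Conservation Law

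For symmetric $X$, the loss is invariant under $(A,B)\mapsto e^{tX}(A,B)$ together with $C_j\mapsto C_j\circ e^{-tX}$. Let $C_j^\flat$ be the flattening of $C_j$ whose rows are indexed by its first argument. Differentiating the invariance and using (2) gives

$$\tau_h(AA^\top+BB^\top)-\sum_j j\tau_j\,C_j^\flat C_j^{\flat\top}=\text{const}=O(1).\tag{4}$$

In particular, for every unit vector $e$,

$$\|C_j[e,\cdot,\dots,\cdot]\|\lesssim\|A^\top e\|+\|B\|+1.\tag{5}$$

### A.2 The Linear Stage

**Lemma 1.** *For some $\gamma>0$ independent of $\delta$, there is a time $t_1$ at which $\mathcal L\le E_1^--\gamma$, $\|A\|\lesssim\delta^{-1/2}$, and $B,C_2,\dots,C_M$ are $O(\log(1/\delta))$.*

*Proof.* By rescaling time and the hidden space, we may take $\tau_h=\tau_1=1$. Put $\varepsilon=\sqrt\delta$. Within this proof, multiply all parameters by $\varepsilon$ and time by $\delta$, which preserves the form of (2).

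Write $C=C_1$ and $\vartheta=(B,C_2,\dots,C_M)$. Then $f_i$ equals $CA\xi_i$ plus terms that each contain a factor $\varepsilon$, contain a factor from $\vartheta$, and have degree at least two in $\theta$.

Work on a bounded set and for times $O(\log(1/\varepsilon))$. There $\dot\vartheta=O(\varepsilon)$, so $\vartheta=O(\varepsilon\log(1/\varepsilon))$. Hence $(A,C)$ follows the linear network flow up to an error $O(\varepsilon^2\log(1/\varepsilon))$. That flow conserves $AA^\top-C^\top C$. Writing $\mathcal E$ for terms of size $O(\varepsilon^2\log^2(1/\varepsilon))$, and $Y=\langle y\xi^\top\rangle$, we get $AA^\top-C^\top C=\mathcal E$ and

$$\dot A=C^\top Y-AA^\top A+\mathcal E,\qquad \dot C^\top=AY^\top-AA^\top C^\top+\mathcal E.$$

The cubic term prevents exit from a sufficiently large bounded set.

By (H), $Y$ has rank $d$, since otherwise the best affine fit would be constant along some direction. Write $Y=U\Sigma$ with $U^\top U=I$ and $\Sigma\succ0$. Define

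$$X=\tfrac12(A+C^\top U),\qquad Z=\tfrac12(A-C^\top U),\qquad Z_\perp=C^\top(I-UU^\top).$$

These satisfy

$$\dot X=X\Sigma-AA^\top X+\mathcal E,\qquad\dot Z=-Z\Sigma-AA^\top Z+\mathcal E,\qquad\dot Z_\perp=-AA^\top Z_\perp+\mathcal E.$$

Thus $Z$ and $Z_\perp$ remain $O(\varepsilon)$.

For almost every $\theta_0$, the least singular value $s$ of $X$ starts at order $\varepsilon$. Its right singular vector $w$ satisfies $\|A^\top Xw\|\le s^2+s\|Z\|$. At almost all times, therefore,

$$\dot s\ge s\big(\lambda_{\min}(\Sigma)-(s+\|Z\|)^2\big)-\|\mathcal E\|.$$

So $s$ reaches a positive constant in time $O(\log(1/\varepsilon))$ and stays above it. From then on, $\Gamma=(X^\top X)^{-1}$ obeys

$$\dot\Gamma=2I-\Sigma\Gamma-\Gamma\Sigma+O(\varepsilon).$$

After a further time $\log(1/\varepsilon)$ we have $\Gamma=\Sigma^{-1}+o(1)$. Then $CA=Y+o(1)$ and $\mathcal L=E_1+o(1)$, which proves the lemma for fixed $\theta_0$.

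For $d=1$ we need a version that is uniform over the initial values $\epsilon\theta_0$. In a small fixed ball of radius $r_1$,

$$\dot\theta=H\theta+O(\kappa\|\theta\|),\qquad\kappa=\varepsilon+r_1^2,$$

where $H$ is the Hessian of $Y^\top CA$. Its only positive eigenvalue is $\|Y\|$. Let $z_+$ and $z_-$ be the norms of the components of $\theta$ in and orthogonal to that eigenspace. Then

$$\dot z_+=\|Y\|z_++O(\kappa(z_++z_-)),\qquad\dot z_-\le O(\kappa(z_++z_-)).$$

The initial ratio $z_-/z_+$ is finite for almost every $\theta_0$ and does not depend on $\epsilon$. For small $r_1$, this ratio decays to $O(\kappa)$ while $z_+$ grows exponentially. The time to leave the ball diverges as $\delta\to0$, so at exit $\mathcal L\le E_0-cr_1^2$, where $E_0=E_1^-$. Exponential growth gives $\int\|\theta\|\,dt=O(1)$. Since $\|\dot\vartheta\|\lesssim\varepsilon\|\theta\|$, it follows that $\vartheta=O(\varepsilon)$. ∎

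All later estimates use the initial value only through Lemma 1 and the bound in (4).

### A.3 Bounds After the Linear Stage

Decrease $\gamma$ so that $E_s+2\gamma\le E_s^-$ for all $s$. Put

$$\beta=\delta^{1/(k+1)},\qquad R=\beta/\delta=\beta^{-k}\ge\delta^{-1/2}.$$

Take a singular value decomposition $\delta A=\sum_a\alpha_ae_a\omega_a^\top$ with $\alpha_1\ge\dots\ge\alpha_d$. For a large constant $K$, call a state on the trajectory *admissible* if

$$\mathcal L\le E_1^--\gamma,\qquad\alpha_1\le K\beta,\qquad\|B\|\le\delta^{-1/2},\qquad\|C_j\|\le R\quad(j>k).$$

The state at $t_1$ is admissible.

In the coordinates $z_a=\omega_a^\top\xi$, and with multi-index notation, write

$$p(\xi):=g(\delta A\xi)=\sum_\nu c_\nu\alpha^\nu z^\nu.$$

Each $c_\nu$ is a fixed multiple of an entry of $C_{|\nu|}$ in the basis $(e_a)$.

At an admissible state, (4) gives $\|C_j\|=O(KR)$, and $h_i=\delta A\xi_i+O(\delta^{3/2})$. Replacing $h_i$ by $\delta A\xi_i$ therefore changes $g$ and $Dg$ by $o(1)$. The coefficients of $p$ of degree above $k$ are $O(R(K\beta)^{k+1})=o(1)$. The loss is bounded and $p(0)=0$, so uniqueness of interpolation gives

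$$\|c_\nu\|\alpha^\nu\lesssim1\quad\text{for all }\nu.\tag{6}$$

Here and in the next lemma, the constants do not depend on $K$ once $\delta$ is small in terms of $K$. Let $r_i=f_i-y_i$ and $\varrho=\sqrt{2\mathcal L}$.

**Lemma 2.** *At an admissible state:*

1. *If $\mathcal L\le E_s^--\gamma$, then $\alpha_d^{s+1}\gtrsim\delta$. In particular $\alpha_d\gtrsim\sqrt\delta$.*
2. *$\|C_j\|\lesssim R$ for all $j$, and $\alpha_1\lesssim\beta$.*
3. *$\|Dg(h_i)\|\lesssim\delta^{-1/2}$.*
4. *For $|\nu|\le k$, $\ \alpha^\nu\big(\|\langle rz^\nu\rangle\|-O(\delta\varrho)\big)\lesssim\|\dot\theta\|$. In particular $\|\dot\theta\|\gtrsim\alpha_d^k\varrho$.*

*Proof.* (1) Delete from $p$ the monomials with $\nu_d\ge s$ or $|\nu|>k$. The result has loss at least $E_s^-$. By (5), the deletion changes the values by $O(\alpha_d^s(\alpha_d/\delta+\delta^{-1/2}))+o(1)$. Hence

$$\alpha_d^s(\alpha_d/\delta+\delta^{-1/2})\gtrsim1.$$

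The case $s=1$ gives $\alpha_d\gtrsim\sqrt\delta$, and the general case follows.

(2) Let $1\le|\nu|\le k$, and let $a$ be the largest index with $\nu_a>0$. By (5), (6) and part 1,

$$\|c_\nu\|\lesssim\min(\alpha_a/\delta,\ \alpha_a^{-k})\le R.$$

Entries of $C_j$ with an argument orthogonal to the range of $A$ are $O(\delta^{-1/2})$ by (5). So $\|C_j\|\lesssim R$, and the trace of (4) gives $\|A\|\lesssim R$.

(3) Along $e_a$, the derivative of $g$ at $\delta A\xi_i$ is $\alpha_a^{-1}\partial_{z_a}p=O(1/\alpha_d)$. For directions orthogonal to the range of $A$, use (5).

(4) By part 1, $e_a^\top h_i=\alpha_a(z_{ia}+O(\delta))$. Since $\langle r\rangle=0$, we get $\partial\mathcal L/\partial c_\nu=\alpha^\nu(\langle rz^\nu\rangle+O(\delta\varrho))$. The last claim holds because the monomials of degree at most $k$ span all functions on the data. ∎

Fix $K$ larger than twice the constant in part 2.

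### A.4 Duration of the Plateaus

Define $\mu=\|\dot\theta\|/(\delta\varrho)$ at states of nonzero loss.

**Lemma 3.** *There is a compact set $\mathcal Z\subset\mathbb R$ of measure zero with the following property. Along any sequence of admissible states with $\delta\to0$, we have $\liminf\mu>0$. If $\mu$ stays bounded, all limit points of $\mathcal L$ lie in $\mathcal Z$.*

*Proof.* Pass to a subsequence along which the frame $(\omega_a)$ converges, $p\to p^*$, $r\to r^*$, and each ratio $\alpha^\nu/\delta$ converges in $[0,\infty]$. Among the indices with $|\nu|\le k$, let $\mathcal T_+$ contain those with a positive limit, and $\mathcal T_\infty$ those with an infinite limit. Since $\|c_\nu\|\lesssim R=o(1/\delta)$, the polynomial $p^*$ uses only monomials in $\mathcal T_\infty$.

Suppose $\mu\to0$. By Lemma 2(4), $r^*$ is orthogonal to every monomial in $\mathcal T_+$. Up to its constant term, $p^*$ is thus the least squares fit by these monomials.

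Let $s\le k$ be maximal with $\lim\alpha_d^s/\delta>0$. Lemma 2(1) gives $s\ge1$, and Lemma 2(4) gives $s<k$. All monomials of degree at most $s$ lie in $\mathcal T_+$, so $\lim\mathcal L\le E_s$. Lemma 2(1) then gives $\alpha_d^{s+1}\gtrsim\delta$, contradicting maximality.

Now suppose $\mu$ is bounded. The same reasoning shows that $p^*$ is the least squares fit by $\mathcal T_\infty$. Let $\Psi$ be the loss of that fit as a function of the orthonormal frame. It is smooth, because the monomials are linearly independent on the data in every frame.

For antisymmetric $X$, the derivative of $\mathcal L$ along $A\mapsto Ae^{tX}$ equals

$$\langle r\cdot Dp(\xi)X\xi\rangle+o(1).$$

It is also $O(\|\dot\theta\|\|A\|)=O(\delta R)=o(1)$. By the envelope theorem, the limiting frame is a critical point of $\Psi$.

Let $\mathcal Z$ be the union of the critical values of $\Psi$ over the finitely many sets of monomials. It is compact, and it has measure zero by Sard's theorem. ∎

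We have $\dot\varrho=-\mu^2\delta^2\varrho$. By Lemma 3, $1/\mu$ is bounded, and it tends to zero uniformly when $\mathcal L$ is outside any fixed neighborhood of $\mathcal Z$. Over the maximal admissible interval starting at $t_1$, this gives

$$\int\varrho\,dt=\delta^{-2}\!\int\mu^{-2}|d\varrho|=o(\delta^{-2}),\qquad\int\|\dot\theta\|\,dt=\delta^{-1}\!\int\mu^{-1}|d\varrho|=o(\delta^{-1}).\tag{7}$$

By Lemma 2(3), $\|\dot B\|\lesssim\delta^{3/2}\varrho$, so $\|B\|=o(\delta^{-1/2})$.

Coefficients with $j>k$ are present only when $d=1$. In that case Lemma 2(4) gives $\|\dot C_j\|\lesssim\alpha_1^{k+1}\varrho\lesssim\beta\|\dot\theta\|$, so $\|C_j\|=o(R)$.

Finally, $\alpha_1\le K\beta/2$ and the loss is nonincreasing. The trajectory therefore stays admissible forever. By (7) it has finite length and converges to zero loss.

### A.5 The Final Metric

At the endpoint, Lemma 2 gives $\alpha_a\asymp\beta$ for every $a$. By (6), $c_\nu=o(R)$ for $|\nu|<k$. By (5), all entries of the $C_j$ with an argument orthogonal to the range of $A$ are $o(R)$. The degree $k$ part of $p$ tends to $T$.

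Let $(\hat A,\hat C)$ be any limit point of $(A,C_k)/R$ as $\delta\to0$, and put $S=\hat A^\top\hat A\succ0$. Identify the range of $\hat A$ isometrically with $\mathbb R^d$ so that $\hat A=S^{1/2}$. Since $R\beta^k=1$, interpolation and (4) give

$$\hat C=T\circ S^{-1/2},\qquad\tau_h\hat A\hat A^\top=k\tau_k\hat C^\flat\hat C^{\flat\top}.\tag{8}$$

Every other positive definite matrix has the form $\hat Ae^{2X}\hat A$ with $X\ne0$ symmetric. The function

$$t\mapsto J(\hat Ae^{2tX}\hat A)=\tau_h\|e^{tX}\hat A\|^2+\tau_k\|\hat C\circ e^{-tX}\|^2$$

is a sum of exponentials with nonnegative coefficients, and its first term is strictly convex. Its derivative at zero vanishes by (8). Thus $S$ is the unique minimizer of $J$.

Since $h_i=\beta(A/R)\xi_i+o(\delta^{3/2})$, Theorem 1 follows. ∎

## B Details on Deep Networks

### B.1 Expansion of the Network

When all biases vanish, the residual is odd in $x$ and the derivative of $f$ with respect to any bias is even. The biases therefore remain zero. Define

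$$U=f(\delta)+2f(2\delta),\qquad V=2f(\delta)-f(2\delta).$$

The loss is proportional to $(U-3)^2+(V-1)^2$.

For weights $\Theta=(W_1,\dots,W_L)$, put

$$u_\ell=W_\ell\cdots W_1,\quad u=u_{L-1},\quad a=W_L^\top,\quad F=a^\top u,\quad G=\sum_ja_ju_j^3,$$

where in the last sum $u_j$ denotes a coordinate of $u$. The polynomials $F$ and $G$ are homogeneous of degrees $L$ and $D$.

Let $\zeta_\ell=\delta\|\Theta\|^\ell$ and $\zeta=\max_{1\le\ell<L}\zeta_\ell$. If $\zeta\le1$ and $|x|\le2\delta$, then

$$h_\ell(x)=xu_\ell+O(\zeta_\ell\zeta^2),\qquad f(x)=xF+O(\delta\|\Theta\|^L\zeta^2).\tag{9}$$

If also $\|\Theta\|\ge1$, then

$$f(x)=xF-\tfrac13x^3G+O\big(\delta^3\|\Theta\|^D(\|\Theta\|^{-2}+\zeta^2)\big).\tag{10}$$

Each derivative in $\Theta$ multiplies these error bounds by $O(1/\|\Theta\|)$.

To see this, divide the weights by their norm at the point considered, and divide the activations of layer $\ell$ by $\zeta_\ell$. The nonlinearity becomes

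$$\tanh(\zeta_\ell z)/\zeta_\ell=z-\tfrac13\zeta_\ell^2z^3+\cdots,$$

which is smooth in $(z,\zeta_\ell^2)$. Now Taylor expand in the variables $\zeta_\ell^2$. For (10), note that $\zeta_\ell^2\le\zeta_{L-1}^2/\|\Theta\|^2$ when $\ell<L-1$.

From now on, write

$$\Theta=\Omega\theta,\qquad\Omega=(3/(5\delta))^{1/L},\qquad r=\|\theta\|,\qquad\eta=2\delta^3\Omega^D\asymp\Omega^{-2}\asymp\delta^{2/L},$$

and evaluate $F,G,u,a$ at $\theta$. After a constant change of time,

$$\dot\theta=(3-U)\nabla U+(1-V)\nabla V.\tag{11}$$

All limits below are taken as $\delta\to0$, uniformly in $0<\epsilon\le1$.

### B.2 Escape From the Origin

Consider first gradient ascent of $F$ on the unit sphere. At a critical point with $F>0$, each $W_\ell$ is the same positive multiple of

$$\nabla_{W_\ell}F=(W_L\cdots W_{\ell+1})^\top u_{\ell-1}^\top.$$

Taking the inner product with $W_\ell$ shows that all layers have equal norm. Multiplying by $u_{\ell-1}$ shows that the range of $W_\ell$ is spanned by $u_\ell$. These critical points therefore form the manifold

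$$\mathcal M=\{W_\ell=n_\ell n_{\ell-1}^\top/\sqrt L:\ \|n_\ell\|=1,\ n_0=n_L=1\}.$$

This manifold is normally attracting. To check this, take every $n_\ell$ to be the first basis vector. In a perturbation of $W_\ell$, let $s_\ell$ be the top left entry, and let $p_\ell$ and $q_\ell$ be the rest of the first column and first row. Tangent to the sphere, $\sum s_\ell=0$, and the Hessian is a positive multiple of

$$-2\sum s_\ell^2-\sum\|p_\ell-q_{\ell+1}\|^2-\|\text{remaining entries}\|^2.$$

Its kernel is exactly the tangent space of $\mathcal M$.

Near $\mathcal M$, under an added force of size $\psi(t)$, the distance $\Delta$ to $\mathcal M$ thus obeys $\dot\Delta\le-c\Delta+\psi$, and the speed is $O(\Delta+\psi)$. Consequently

$$\text{total displacement}\lesssim\Delta(0)+\int\psi\,dt.\tag{12}$$

In particular, every unforced trajectory that reaches $F>0$ converges to a point of $\mathcal M$.

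**The event in Theorem 2.** We require that the trajectory from $\Theta_0/\|\Theta_0\|$ reaches $F>0$, and that its limiting vector $n_{L-1}$ has a coordinate $v_0$ with

$$0<3v_0^2<\frac1{Lm}.\tag{13}$$

The first requirement has probability at least $1/2$, by symmetry of $F(\Theta_0)$. As $m\to\infty$, we have $F(\Theta_0)\to0$ and $\|u(\Theta_0)\|\to\sqrt2$ in probability, and all operator norms are at most 3 with probability tending to one. Then $\|\nabla F\|\ge\|u\|\ge1$ on a ball around $\Theta_0$ whose radius $c_L$ depends only on $L$. Unconstrained gradient ascent gains at least $c_L$ in $F$ before leaving this ball. Its radial projection follows the spherical trajectory, so the first requirement has probability tending to one.

Conditional on the first requirement, $n_{L-1}$ is uniform on the sphere, by rotation invariance in the last hidden layer. Hence (13) has positive probability for $m\ge2$. Writing $n_{L-1}$ as a normalized Gaussian vector shows that this probability tends to one.

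**The true flow.** Fix $\kappa>0$. For bounded $r$ we have $\zeta^2\lesssim\eta r^2$. While $F\le1-\kappa$, equations (9) and (11) give, after a change of time and with $\hat\theta=\theta/r$,

$$\hat\theta'=\nabla_{\rm sphere}F(\hat\theta)+O(\eta r^2/\kappa),\qquad(\log r)'=LF(\hat\theta)+O(\eta r^2/\kappa).$$

Initially $r=\epsilon\|\Theta_0\|/\Omega=o(1)$. By continuous dependence, $\hat\theta$ enters any prescribed neighborhood of the unforced limit while $r$ is still $o(1)$. After that $r$ grows exponentially, so the integrated force is $O(\eta/\kappa)$. By (12), $\hat\theta$ stays near that limit until $F=1-\kappa$.

Letting the neighborhood and $\kappa$ shrink slowly, we obtain times at which

$$\theta=\theta^*+o(1),\qquad\theta^*=(n_\ell n_{\ell-1}^\top)_{\ell=1}^L,\qquad F(\theta^*)=1.$$

We restart the clock there.

### B.3 Reduction to a Slow Flow

On compact sets that exclude the origin, (10) gives $U=3F+O(\eta)$ and $V=\eta(G+O(\eta))$ in $C^2$. Near $\{F=1\}$, Euler's identity bounds $\|\nabla U\|$ from below on such sets. The residual $w=3-U$ obeys $\dot w=-w\|\nabla U\|^2+O(\eta)$, so

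$$|w(t)|\le o(1)e^{-ct}+O(\eta).\tag{14}$$

Let $\Pi$ be the projection orthogonal to $\nabla U$. Then (11) can be written as

$$\dot\theta=(1-V)\,\Pi\nabla V-\dot w\,\nabla U/\|\nabla U\|^2.$$

Over times $O(1/\eta)$, the path has bounded length by (11) and (14). Integration by parts then shows that the last term contributes $o(1)$. By Grönwall's inequality, $\theta(t/\eta)$ converges to the solution of

$$\theta'=\nabla G-\chi\nabla F,\qquad\chi=\frac{\nabla G\cdot\nabla F}{\|\nabla F\|^2},\qquad\theta(0)=\theta^*,\tag{15}$$

uniformly on compact subintervals of its interval of existence.

### B.4 Growth of the Cubic Term

**Lemma 4.** *Along (15), $r$ is unbounded and $G\ge\gamma r^D$ for some constant $\gamma>0$.*

*Proof.* The flow keeps $F=1$. It has $G'=\|\theta'\|^2$ and $G(0)>0$. Substitution shows that it preserves the form

$$W_\ell=\rho\,n_\ell n_{\ell-1}^\top\quad(\ell\le L-2),\qquad W_{L-1}=v\,n_{L-2}^\top,\qquad W_L=a^\top,\qquad\rho=\|v\|.$$

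Initially $a=v=n_{L-1}$. Put $b=L-2$ and $\lambda=\chi\rho^{-2b}$. Each neuron of the last hidden layer obeys

$$a_j'=\rho^{3b}v_j(v_j^2-\lambda),\qquad v_j'=\rho^{3b}a_j(3v_j^2-\lambda),\qquad(v_j^2-a_j^2)'=4\rho^{3b}a_jv_j^3.\tag{16}$$

Summing gives $(\rho^2-\|a\|^2)'=4G\ge4G(0)$. Hence $\|a\|\le\rho$ and $r\asymp\rho$. Also $\rho\ge1$, because $1=F\le\rho^L$. The same identity shows that $\rho$ is unbounded if the solution exists forever. Otherwise it is unbounded by blow-up.

Next, $\|\nabla F\|^2\le L\rho^{2b+2}$ and

$$\nabla G\cdot\nabla F=\rho^{4b}\sum_j(v_j^4+3a_j^2v_j^2)+\frac{3bG}{\rho^2}\ \ge\ \frac{\rho^{4b+4}}m.$$

Therefore $\lambda\ge\rho^2/(Lm)>3v_0^2$ at all times.

Let $j$ be the neuron in (13), and assume $v_0>0$ by symmetry. We claim that, for some $c>0$ and all times,

$$v_j\ge c,\qquad v_j^2\le v_0^2+a_j^2.\tag{17}$$

While $a_j>0$, equation (16) shows that $v_j$ decreases and $v_j^2-a_j^2$ strictly increases from zero. This gives (17) during that period.

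If $a_j$ reaches zero, it becomes negative. While it is negative, $v_j'>0$ whenever $0<v_j\le v_0$, and $v_j^2-a_j^2$ decreases, so (17) persists. It cannot return to zero, because $a_j^2\le v_0^2$ implies $v_j^2\le2v_0^2<\lambda$ and hence $a_j'<0$. This proves the claim.

This one neuron bounds the speed from below. If $v_j^2\le2\lambda/3$, then $|a_j'|\ge c\rho^{3b}\lambda/3$. Otherwise (17) gives $|a_j|\ge v_0$, and so $|v_j'|\ge v_0\rho^{3b}\lambda$. In both cases $\|\theta'\|\gtrsim r^{D-2}$. Thus $G'\gtrsim r^{D-2}|r'|$, which together with $G\ge G(0)$ yields $G\gtrsim r^{D-1}$.

Finally, $\chi\le\|\nabla G\|/\|u\|\lesssim r^{D-L}$. Euler's identity gives

$$rr'=DG-L\chi\ge DG(1-Cr^{1-L}).$$

For large $r$, the radius is therefore increasing. Since $G'\ge(r')^2$,

$$\frac{d\log G}{dr}\ge\frac Dr(1-Cr^{1-L}).$$

The error term is integrable because $L\ge2$, and the lemma follows. ∎

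### B.5 Convergence to Zero Loss

Return to the true flow (11), and define

$$e=\sqrt{(U-3)^2+(V-1)^2},\qquad P=1-e,\qquad\varepsilon=\eta^{L/D}\asymp\delta^{2/D}.$$

The quantity $P$ is nondecreasing and satisfies $P\le\min(1,V)$.

Choose a large constant $r_0$. By Lemma 4 and Section B.3, for small $\delta$ there is a time with $r=r_0+o(1)$, $w=O(\eta)$ and $V\ge(\gamma-o(1))\eta r^D$. At that time

$$P=V+O(\eta^2)\ge0.9\,\gamma\eta r^D.$$

We show that the flow then stays in the region

$$r\ge r_*,\qquad P\ge\tfrac12\gamma\eta r^D,\tag{18}$$

where $r_*$ is a large constant chosen before $r_0$. The constants below do not depend on $r_0$.

In this region $\eta r^D\lesssim P\le1$, and so $\|\Theta\|^{-2}+\zeta^2\lesssim\eta r^{2L-2}\lesssim\varepsilon$. By (10),

$$U=3F+O(\eta r^D),\qquad V=\eta G+O(\varepsilon\eta r^D),$$

and the errors in the gradients are smaller by a factor $r$.

Since $V\ge P$, we get $r\|u\|^3\ge G\gtrsim r^D$. It follows that

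$$\|u\|\gtrsim r^{L-1},\qquad\|\nabla U\|\gtrsim r^{L-1},\qquad\|\nabla V\|\lesssim\eta r^{D-1}.\tag{19}$$

Euler's identity and $e\le1$ also give

$$\theta\cdot\nabla U=LU+O(1)=O(1),\qquad\theta\cdot\nabla V\ge DP(1-C\varepsilon).$$

Let $s$ be the minimum of $\|p\nabla U+q\nabla V\|$ over $p^2+q^2=1$, attained with $q\ge0$. Since $s\le\|\nabla V\|$, (19) gives

$$|p|\lesssim\eta r^{D-L}\lesssim\min(Pr^{-L},\varepsilon).$$

Taking the inner product of $p\nabla U+q\nabla V$ with $\theta$ yields

$$s\ge\frac{DP}r\big(1-C\varepsilon-Cr^{-L}\big).\tag{20}$$

Choose $r_*$ so that the bracket is at least $1/2$ for small $\delta$.

By (11), $\|\dot\theta\|\ge se$, and hence $\dot P=\|\dot\theta\|^2/e\ge s\|\dot\theta\|\ge s|\dot r|$. With (20), this gives

$$\frac d{dt}\log\frac P{r^D}\ge-CD(\varepsilon+r^{-L})\frac{\dot r}r.$$

The right side is an exact derivative, and $r\lesssim\eta^{-1/D}$. So $\log(P/r^D)$ falls below its starting value by at most $O(\varepsilon\log(1/\eta)+r_0^{-L})$. For large $r_0$ and small $\delta$, the second inequality in (18) remains strict.

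The first remains strict too, because

$$\eta r^D\gtrsim V\ge P\gtrsim\eta r_0^D.$$

The flow therefore never leaves (18).

For fixed $\delta$, equation (20) bounds $s$ below by a positive number for all later times. The inequalities $\dot e\le-s^2e$ and $\dot P\ge s\|\dot\theta\|$ then show that the trajectory has finite length and converges to zero loss.

At the limit, $1=V\lesssim\eta r^D\lesssim1$, which means $\|\Theta\|\asymp\delta^{-3/D}$. In the original weights, (19) reads $\|u_{L-1}\|\gtrsim\|\Theta\|^{L-1}$. Since

$$\|u_{L-1}\|\le\|\Theta\|^{L-1-\ell}\|u_\ell\|\le\|\Theta\|^{L-1},$$

we have $c_\ell:=\|u_\ell\|\asymp\delta^{-3\ell/D}$.

In all stages of training $\zeta^2\lesssim\varepsilon$, which bounds the activations by $O(\delta^{1/D})$. Finally, (9) gives $h_\ell(x)=xu_\ell+O(\delta c_\ell\varepsilon)$, and distinct training inputs are at least $\delta$ apart. This proves Theorem 2. ∎
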